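# A quasi-polynomial approximation scheme for last-minute offers, nearly optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with $m$ items sends an offer to a chosen set of customers, who accept independently. If more than $m$ accept, the items go to a uniformly random group of them. Cominetti, Correa, Rothvoß and San Martín asked how hard it is to find the set with the largest expected revenue. For one item the problem is now known to be NP-hard and to have a polynomial time approximation scheme. We study how the time needed to reach a fraction $1-\varepsilon$ of the optimum depends on $\varepsilon$.

We give a deterministic scheme that runs in time $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$ on an input of length $|I|$. It works for any number of items, even when each customer's price is chosen from a finite menu. We then show that the single item problem has no fully polynomial scheme unless FPT = W[1], and that under the Exponential Time Hypothesis (ETH) the exponent cannot be lowered to $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. When all acceptance probabilities are at most $1/\log(1/\varepsilon)$, this lower bound still holds and our scheme matches it.

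**Keywords:** last-minute offers, approximation schemes, Exponential Time Hypothesis, moment problems.

## 1 Introduction

This paper concerns a seller who has $m$ perishable items and time for only one round of offers. Customer $i$ accepts with probability $p_i$ and is worth $v_i$ if served, and those who accept are served in random order. A short mailing list may leave items unsold, while a long one lets customers of low value take items from better ones. Cominetti, Correa, Rothvoß and San Martín [3] introduced the problem of choosing the list, with airline upgrades in mind. The same problem arises when a ride-hailing platform notifies several drivers and gives the ride to the first who accepts [9].

It is shown in [3] that threshold strategies earn a constant fraction of the optimum, and that the single item case has a polynomial time approximation scheme (PTAS). The complexity of the problem was left open there, and personalized prices were proposed as an extension. Tight constant guarantees for related pricing and threshold rules were later found in [2, 4]. Recently Ekbatani et al. [9] proved that the single item problem is NP-hard, by a reduction from Subset Sum, and gave an efficient PTAS for it. These results leave open whether the problem behaves like knapsack, which has a fully polynomial time approximation scheme (FPTAS).

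We show that, under standard assumptions, it does not. For an input of length $|I|$ we prove the following.

- For every $m$, and also with a finite menu of prices for each customer, a fraction $1-\varepsilon$ of the optimum can be reached in time $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$ (Theorem 4).
- For $m=1$ there is no FPTAS unless FPT = W[1]. Under ETH there is no scheme with running time $(|I|/\varepsilon)^{o(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ (Theorem 11).
- On instances whose probabilities are at most $1/\log(1/\varepsilon)$, the two theorems match. Under ETH the best exponent of $1/\varepsilon$ on this class is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

For unrestricted probabilities a factor $\log\log(1/\varepsilon)$ remains between the two exponents. The lower bounds carry over to nonadaptive posted prices for buyers in random order [4], and to assortment optimization under the click-based MNL model, for which NP-hardness and a PTAS are known [1].

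Both bounds come from the power sums $\sum_{i\in A}p_i^j$ of the selected set $A$. The algorithm tracks $O(\log(1/\varepsilon))$ of them, along with their value-weighted versions. For the lower bound we must force the seller to match many power sums at once, although the problem has no constraints. The main step is an exact identity: for a suitable choice of values, the revenue of every set is a constant minus a nonnegative quantity that measures how far its power sums are from prescribed targets. A number-theoretic construction then encodes a Boolean formula of size $N$ in power sums of numbers with only $O(\sqrt{N\log N})$ bits.

Several ingredients have precedents. Approximating sums of Bernoulli variables through their first power sums is due to Daskalakis and Papadimitriou [5]. Our Fourier analysis of this approximation follows Diakonikolas, Kane and Stewart [7], and De [6] combined moments with dynamic programming for stochastic knapsack. Hardness of matching power sums exactly was proved by Gandikota, Ghazi and Grigorescu [11] in connection with Reed–Solomon decoding (see also [13]). The numbers in [11] have at least polynomially many digits, which is too many to say anything about an FPTAS. The proof of our identity borrows the usual entropy dissipation computation for Markov generators.

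Section §2 states the problem and the complexity assumptions, and §3 presents the approximation scheme. In §4 we prove the identity, which is used in §5 to derive the lower bounds. Open questions are collected in §6.

## 2 Problem formulation

### 2.1 Selection and pricing

There are $m\ge1$ items and customers $C=\{1,\dots,n\}$ with rational data $p_i\in[0,1]$ and $v_i\ge0$. Suppose the offer goes to $A\subseteq C$, and let $S_i$ be the number of customers in $A\setminus\{i\}$ who accept. If customer $i$ accepts, he is served with probability $f(S_i)$, where $f(s)=\min\{1,\frac m{1+s}\}$. The expected revenue is
$$V_A=\sum_{i\in A}v_ip_i\,\mathbb E f(S_i),\tag{1}$$
and the problem of [3] is
$$(P)\qquad V^*=\max_{A\subseteq C}V_A .$$

In the pricing version $(P^+)$, customer $i$ has an explicitly listed menu $O_i$ of options $(p,v)$. The menu includes the option $(0,0)$ of making no offer. A *selection* picks one option per customer, and its value is given by (1) with $A=C$. Thus $(P)$ is the case of two options per menu.

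For $m=1$ there is a standard integral form of (1). Let
$$F_A(t)=\prod_{i\in A}(1-tp_i),\qquad \ell_p(t)=-\ln(1-tp).$$
Since $\frac1{1+s}=\int_0^1(1-t)^s\,dt$, we have
$$V_A=\sum_{i\in A}v_i\int_0^1F_A\,\ell_{p_i}'\,dt,\qquad \sum_{i\in A}\int_0^1F_A\,\ell_{p_i}'\,dt=1-F_A(1).\tag{2}$$

### 2.2 Complexity assumptions

An *approximation scheme* is a deterministic algorithm that receives an instance $I$ and $\varepsilon>0$ and returns a solution of value at least $(1-\varepsilon)V^*$. It is an FPTAS if its running time is polynomial in $|I|$ and $1/\varepsilon$. Asymptotic statements in $\varepsilon$ refer to $\varepsilon\to0$, and $\log$ is the binary logarithm.

The assumption FPT $\ne$ W[1] says that no algorithm decides whether an $N$-vertex graph has a clique of size $h$ in time $g(h)N^{O(1)}$ with $g$ computable [8]. By the sparsification lemma [12], ETH implies that satisfiability of 3-CNF formulas with $N$ literal occurrences cannot be decided in time $2^{o(N)}$. Here clauses have at most three literals. We may assume that each variable occurs at most three times, by replacing it with copies joined in a cycle of implications.

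## 3 A scheme for any number of items

We work with $(P^+)$ and write $w=pv$ for each option. It suffices to reach $(1-2\varepsilon)V^*$ when $\varepsilon$ is a sufficiently small power of $\frac12$. We first bound $m$ and the size of a good selection by polynomials in $1/\varepsilon$. We then show that a short additive signature nearly determines the value of a selection.

### 3.1 Two reductions

The two lemmas below adapt arguments of [3] to menus and to several items. Consider the linear program
$$\bar V=\max\Big\{\sum_o w_oz_o:\ \sum_op_oz_o\le m,\ \ \sum_{o\in O_i}z_o=1\ \text{ for all } i,\ \ z\ge0\Big\}.$$

**Lemma 1** *We have $\frac12\bar V\le V^*\le\bar V$. A selection of value at least $(1-\frac1{\sqrt{m+1}})\bar V$ can be found in polynomial time.*

**Proof.** Given a selection, put weight $\mathbb Ef(S_i)$ on the option of customer $i$ and the remaining weight on $(0,0)$. This is feasible because at most $m$ items are sold. Hence $V^*\le\bar V$.

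Conversely, let the customers draw their options independently according to an optimal $z$. The number $S$ of acceptances has mean and variance at most $m$, and the expected revenue is at least $\bar V\,\mathbb Ef(S)$. From $f(s)\ge\frac m{m+s}$ and Jensen's inequality we get $\mathbb Ef(S)\ge\frac12$. Also $1-f(S)\le\frac{|1+S-\mathbb ES|}{m+1}$, whose expectation is at most $\frac1{\sqrt{m+1}}$. Expected revenues can be computed by convolution, so the method of conditional expectations removes the randomness. $\square$

From now on we assume $m<\varepsilon^{-2}$ and scale the values so that $\bar V=1$, the case $\bar V=0$ being trivial. Let $\Lambda=2m+4/\varepsilon+2=O(\varepsilon^{-2})$.

**Lemma 2** *Some selection of value at least $(1-\varepsilon)V^*$ satisfies $\sum p_i\le\Lambda$ and $\sum w_i\le\Lambda$.*

**Proof.** Sort an optimal selection by decreasing value. Keep the longest prefix with $\sum p_i\le\Lambda-1$, withdraw the other offers, and call the resulting value $V'$.

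Suppose that something was withdrawn. The expected number of acceptances in the prefix then exceeds $2m+4/\varepsilon$. By Chebyshev's inequality, the probability $q$ of fewer than $m$ acceptances is at most $\varepsilon$. Let $v$ be the smallest value in the prefix. When at least $m$ of its customers accept, the prefix earns at least $mv$, and at least as much as the full selection. Otherwise it earns at most $mv$ less than the full selection. Hence $V^*\le V'+qmv\le V'/(1-q)$.

Finally, Jensen's inequality gives $1\ge V'\ge\frac m{m+\Lambda-1}\sum w_i$, so $\sum w_i\le\Lambda$. $\square$

### 3.2 Signatures

Let $\bar p$ be the largest probability in the instance, and let $c_0$ be a large integer constant, fixed below. Put
$$\xi=\varepsilon^{c_0},\qquad \rho=\min\{\tfrac34,2\bar p\},\qquad d=\min\{j\ge1:\rho^j\le\xi\},\qquad\theta=(2^{-d}\xi)^2 .$$
Then $d=O(\log\frac1\varepsilon)$, and $1/\theta$ is polynomial in $1/\varepsilon$.

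An option is *low* if $p\le\frac14$, *high* if $p\ge\frac34$, and *middle* otherwise. Let $x=1-p$ for high options and $x=p$ for the others. To each option we attach the vector
$$\Big(1,\ \lfloor nx/\theta\rfloor,\ \lfloor nw/\theta\rfloor,\ \big(\lfloor x^{j+1}/\theta\rfloor,\lfloor wx^j/\theta\rfloor\big)_{j=1,\dots,d}\Big).$$
The *signature* of a complete or partial selection consists of the three sums of these vectors, one for each class. It is *light* if in each class the second and third coordinates are at most $n\Lambda/\theta$. In that case $\sum x_i\le2\Lambda$ and $\sum w_i\le2\Lambda$ in each class.

> **ALGORITHM — MOMENTS**
> start with the empty selection
> **for** $i=1,\dots,n$ **do**
> → extend each stored selection by each option in $O_i$
> → store one of these extensions for each light signature that occurs
> output the stored selection of largest value.

**Lemma 3** *If two selections have the same light signature, their values differ by $O(\varepsilon^5)$.*

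**Proof.** Fix a class. For $j\ge1$, the rounding error in $x^{j+1}$ is at most $\min\{\theta,x^2\}\le x\sqrt\theta$. The rounding error in $wx^j$ is at most $\min\{\theta,wx\}\le\frac{w+x}2\sqrt\theta$. For $j=0$ each error is at most $\theta/n$. So for $0\le j\le d$, the sums $\sum x_i^{j+1}$ and $\sum w_ix_i^j$ differ between the two selections by at most $2\Lambda2^{-d}\xi$.

For the options of the first selection in this class, define
$$\Phi(t)=\prod_i(1-tx_i),\qquad\Psi(t)=\sum_iw_i\prod_{l\ne i}(1-tx_l).$$
Define $\tilde\Phi,\tilde\Psi$ likewise for the second selection, and let $\Delta=|\Phi-\tilde\Phi|+|\Psi-\tilde\Psi|$. Consider complex $t$ with $|t|\le2$ if the class is low or high, and $|t|\le1$ if it is middle. Then $|t|x_i\le\rho$, and
$$-\ln\Phi=\sum_{j\ge0}\frac{t^{j+1}}{j+1}\sum_ix_i^{j+1},\qquad\frac\Psi\Phi=\sum_{j\ge0}t^j\sum_iw_ix_i^j .$$
The terms with $j>d$ contribute $O(\Lambda\rho^d)$. Hence both series change by $O(\Lambda\xi)$ when we pass to the second selection, and for these $t$
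$$\Delta\le O(\Lambda\xi)\,(|\Phi|+|\Psi|).\tag{3}$$

Choose $N_0=O(\log\frac1\varepsilon)$ with $(13/16)^{(N_0-1)/2}\le\varepsilon^{10}$, and fix $c_0$ so that $\Lambda^24^{N_0}\xi\le\varepsilon^{10}$. We claim that $\Delta=O(\Lambda\varepsilon^{10})$ on the circle $|1-t|=1$. On this circle
$$|1-tx|^2=1-x(1-x)|t|^2,$$
so $|\Phi|\le1$ and $|\Psi|\le2\Lambda$. The claim therefore follows from (3), except for the middle class at points with $|t|>1$. Let $N$ be the common number of middle options.

- If $N\ge N_0$, each factor has squared modulus at most $13/16$ at such points. All four polynomials are then $O(\Lambda\varepsilon^{10})$.
- If $N<N_0$, then (3) gives $\Delta=O(\Lambda^22^N\xi)$ on $|t|\le1$. The maximum modulus of a polynomial of degree at most $N$ on $|t|\le2$ is at most $2^N$ times its maximum on $|t|\le1$. Hence $\Delta=O(\varepsilon^{10})$.

This proves the claim.

Now write $\sum_iw_i\,\mathbb E\,\omega^{S_i}=\sum_s\beta_s\omega^s$, so that the value of the selection is $\sum_s\beta_sf(s)$. For $|\omega|=1$ this generating function is a sum of three products. Each product consists of the $\Psi$ of one class and the $\Phi$ of the other two. The low and middle classes are evaluated at $t=1-\omega$. For a high class with $N$ options the factors are $\omega^N\Phi(1-\bar\omega)$ and $\omega^{N-1}\Psi(1-\bar\omega)$.

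By the claim, the generating functions of the two selections differ by $O(\Lambda^2\varepsilon^{10})=O(\varepsilon^6)$ on $|\omega|=1$. Since $\sum_sf(s)^2\le2m<2\varepsilon^{-2}$, Parseval's identity and the Cauchy–Schwarz inequality complete the proof. $\square$

### 3.3 Guarantee and running time

**Theorem 4** *Problem $(P^+)$, with $m$ part of the input, has an approximation scheme with running time $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$. If all probabilities are at most $1/\log(1/\varepsilon)$, its running time is $|I|^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$.*

**Proof.** For $m\ge\varepsilon^{-2}$ use Lemma 1, and otherwise run MOMENTS. Signatures are additive and nonnegative, so the algorithm finds a representative of every attainable light signature. Since $x\le p$, the selection of Lemma 2 has a light signature. By Lemma 3 and $V^*\ge\frac12$, the output has value at least $(1-2\varepsilon)V^*$.

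The number of light signatures is at most
$$(n+1)^3(n\Lambda/\theta+1)^6(2\Lambda/\theta+1)^{6d}=n^{O(1)}(1/\varepsilon)^{O(d)},$$
and the work per signature is polynomial. Both bounds follow from $d=O(1+\log\frac1\varepsilon/\log\frac1\rho)$. $\square$

## 4 An exact formula for the revenue

For the rest of the paper $m=1$. We construct instances in which a set is nearly optimal only if its power sums are close to given targets, and in which sufficiently close power sums also guarantee near-optimality. Integrals without limits are over $[0,1]$.

### 4.1 Choosing the values

Fix *targets* $a_1,\dots,a_K>0$ with $\lambda:=2\sum_ia_i\le\frac1{100}$. Let $F(t)=\prod_i(1-ta_i)^2$ and $c=F(1)$. On $[0,1]$ we have
$$0.99\le c\le F\le1,\qquad0.99\lambda\le-F'\le\lambda,\qquad0\le F''\le\lambda^2.\tag{4}$$
For $z\in\mathbb C\setminus[0,1]$ define
$$G_0(z)=\int\frac{dt}{z-t},\qquad G(z)=\int\frac{F(t)\,dt}{z-t},\qquad\kappa(z)=\frac{G_0(z)}{G(z)}.$$
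The function $G$ has no zeros. Indeed, its imaginary part is nonzero for nonreal $z$, and its integrand has constant sign for real $z$.

A *calibrated instance* has two kinds of customers.

- There are $K$ *anchors*. Anchor $i$ has probability $a_i$ and value $1+c\,\kappa(1/a_i)$.
- There is any finite number of *candidates*. A candidate may have any probability $p\in(0,\frac12]$, and its value is then $1-c\,\kappa(1/p)$.

For $z>1$ we have $1\le\kappa(z)\le1/c$. Hence all values are nonnegative, and anchors have value at most $2$. Moreover $F(t)-c\le\lambda(1-t)$, and $1/(z-t)$ increases with $t$, so the value of a candidate satisfies
$$1-c\kappa(z)\le\frac\lambda{G(z)}\int\frac{1-t}{z-t}\,dt\le\frac\lambda2\,\kappa(z)\le0.51\lambda.\tag{5}$$
We put $\hat V=1-c$, which lies in $[0.99\lambda,\lambda]$.

**Lemma 5** *There is a continuous function $\mu:[0,1]\to[0,\lambda/9]$, smooth on $(0,1)$ and zero at both endpoints, such that*
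$$\kappa(z)=\kappa(\infty)+\int\frac{\mu(s)}{z-s}\,ds.\tag{6}$$
*It satisfies $\mu\ge\lambda/12$ on $J=[\frac14,\frac34]$, and*
$$\mu(s)+\mu'(s)(t-s)\ge\tfrac14\mu(s)\qquad\text{for all }s\in(0,1),\ t\in[0,1].\tag{7}$$

**Proof.** We have $G=FG_0+R$, where $R$ is the polynomial
$$R(z)=\int\frac{F(t)-F(z)}{z-t}\,dt=-\iint F'\big(t+r(z-t)\big)\,dr\,dt.$$
By (4), $0.99\lambda\le R\le\lambda$ and $|R'|\le\lambda^2$ on $[0,1]$.

As $z$ tends to $s\in(0,1)$ from above or below, $G_0(z)$ tends to $\ln\frac s{1-s}\mp i\pi$. Hence $\kappa=G_0/(FG_0+R)$ has conjugate boundary values with imaginary parts $\mp\pi\mu(s)$, where
$$\mu=\frac{R}{F^2\,(U^2+\pi^2)},\qquad U(s)=\ln\frac s{1-s}+\frac{R(s)}{F(s)}.$$
Near $0$ and $1$ we have $|G_0|\to\infty$, so $\kappa$ stays bounded there. It is also analytic at infinity. Cauchy's formula on contours shrinking to $[0,1]$ gives (6). The bounds on $\mu$ follow from its formula, using $|U|\le1.11$ on $J$ and $|U|\to\infty$ at the endpoints.

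For (7), let $\chi=2U/(U^2+\pi^2)$, so that $|\chi|\le1/\pi$. Then
$$\frac{\mu'}\mu=-\frac{\chi}{s(1-s)}+\Big[\frac{R'}R-\frac{2F'}F-\chi\Big(\frac RF\Big)'\Big],$$
and the bracket has absolute value at most $4\lambda\le0.04$. If $U\ge0$, then $\ln\frac s{1-s}\ge-0.011$, so $s\ge0.49$ and
$$\frac{\chi\,(t-s)}{s(1-s)}\le\frac1{\pi s}\le0.65 .$$
If $U<0$, then $s<\frac12$ and the same quantity is at most $\frac1{\pi(1-s)}\le0.65$. In both cases $1+(t-s)\mu'/\mu\ge0.31$. $\square$

### 4.2 The identity

**Proposition 6** *Let $A$ be any set of customers in a calibrated instance. Put $u=\ln(F/F_A)$, $g=e^{-u}$, and*
$$\Gamma(t)=\int\mu(s)\,u'(s)\,\frac{g(t)-g(s)}{s-t}\,ds .$$
*Then*
$$\hat V-V_A=c\int F\,\Gamma\,dt+2c\sum_{\text{anchors }i\notin A}\kappa(1/a_i)\int F_A\,\ell_{a_i}'\,dt.\tag{8}$$
*Moreover, for all $t\in[0,1]$,*
$$\Gamma(t)\ge\tfrac18\big(\min_{[0,1]}g\big)\int\mu(s)\,\big(u(s)-u(t)\big)^2ds.\tag{9}$$

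**Proof.** For $\varphi\in C^2[0,1]$ define
$$(\mathcal L\varphi)(t)=\kappa(\infty)\varphi'(t)+\int\mu(s)\frac{\varphi'(s)-\varphi'(t)}{s-t}\,ds .$$
With $z=1/p$ we have $\ell_p'(t)=1/(z-t)$, so (6) gives
$$\mathcal L\ell_p=\kappa(1/p)\,\ell_p'\qquad(0<p<1).\tag{10}$$
Therefore $\int F\,\mathcal L\ell_p\,dt=\kappa(z)G(z)=G_0(z)=\ell_p(1)-\ell_p(0)$. The series $\ell_p=\sum_{j\ge1}p^jt^j/j$ converges in $C^2[0,1]$, and $\mathcal L$ is continuous from $C^2$ to $C^0$. Comparing powers of $p$ yields
$$\int F\,\mathcal L\varphi\,dt=\varphi(1)-\varphi(0)\tag{11}$$
for all polynomials $\varphi$, and hence for all $\varphi\in C^2[0,1]$.

Let $E$ denote the last term of (8). Since $u=\sum_{i\in A}\ell_{p_i}-2\sum_{i=1}^K\ell_{a_i}$, substituting the values into (2) and using (10) gives
$$V_A=1-c\,g(1)-c\int Fg\,\mathcal Lu\,dt-E .$$
From $g'=-gu'$ we get $g\,\mathcal Lu+\mathcal Lg=\Gamma$. By (11) and $g(0)=1$,
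$$\int Fg\,\mathcal Lu\,dt=\int F\,\Gamma\,dt-g(1)+1 .$$
The last two equations prove (8).

For (9), let $B(s,t)=g(s)-g(t)+g(t)\big(u(s)-u(t)\big)$. Taylor's formula for the exponential gives
$$B(s,t)\ge\tfrac12(\min g)\big(u(s)-u(t)\big)^2 .$$
Also $\partial_sB=u'(s)\big(g(t)-g(s)\big)$, and $B$ vanishes to second order at $s=t$. We integrate by parts in $s$. The boundary terms vanish because $\mu(0)=\mu(1)=0$, so
$$\Gamma(t)=\int\frac{\mu(s)+\mu'(s)(t-s)}{(s-t)^2}\,B(s,t)\,ds .$$
Now (9) follows from (7) and $|s-t|\le1$. $\square$

### 4.3 Revenue and power sums

For a set $A$ in a calibrated instance, define its *discrepancies*
$$M_j=\sum_{\text{candidates }i\in A}p_i^j-\sum_{i=1}^Ka_i^j\qquad(j\ge1).$$
If $A$ contains all the anchors, then $u(t)=\sum_{j\ge1}M_jt^j/j$.

**Proposition 7** *There is an absolute constant $\gamma$ such that the following holds in every calibrated instance whose probabilities are at most $\bar p\le\frac12$.*

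*(a) If $A$ contains all the anchors, then $V_A\ge\big(1-(\sum_j|M_j|)^2\big)\hat V$.*

*(b) If $V_A\ge(1-\varepsilon)\hat V$ with $0<\varepsilon\le e^{-8}\min_ia_i$, then $A$ contains all the anchors, and $|M_j|\le\gamma^d(\sqrt\varepsilon+\bar p^{\,d})$ for all integers $1\le j\le d$.*

**Proof.** (a) We have $g\le1/c$ and $\mu\le\lambda/9$, so $c\,|\Gamma|\le\frac\lambda9\max|u'|^2$. The claim follows from (8) and $|u'|\le\sum_j|M_j|$.

(b) Suppose that $\sum_{i\in A}p_i\ge4$. Then $\int F_A\,dt\le\frac14$, so the anchors contribute at most $\frac12\sum_i\frac{a_i}{1-a_i}\le0.26\lambda$ to (2). By (5) the candidates contribute at most $0.51\lambda$. This contradicts $V_A\ge(1-\varepsilon)\hat V$. Hence $\sum_{i\in A}p_i<4$, and therefore $g\ge F_A\ge e^{-8}$ on $[0,1]$.

Both terms on the right of (8) are nonnegative, and their sum is at most $\varepsilon\lambda$. A missing anchor $i$ would contribute more than $e^{-8}a_i\ge\varepsilon$, so no anchor is missing. From (9) and $\mu\ge\lambda/12$ on $J$ we obtain
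$$\int_J\int_J\big(u(s)-u(t)\big)^2ds\,dt=O(\varepsilon).$$
Thus $\|u-\bar u\|_{L^2(J)}=O(\sqrt\varepsilon)$, where $\bar u$ is the mean of $u$ on $J$.

Since $|M_j|\le4\bar p^{\,j-1}$, the polynomial $-\bar u+\sum_{j\le d}M_jt^j/j$ has $L^2(J)$ norm $O(\sqrt\varepsilon+\bar p^{\,d})$. Expand it in the orthonormal Legendre polynomials of $J$. Those of degree at most $d$ have coefficients bounded by $2^{O(d)}$, which gives the bound on $M_j$. $\square$

## 5 Lower bounds for the single item case

To use Proposition 7 we need a hard problem about power sums with two properties. Its numbers must be short, because their length determines $\log(1/\varepsilon)$. It must also have a gap, because part (b) recovers fewer equations than part (a) requires. We obtain both from the congruence $P(x)\equiv P(x')\pmod{x-x'}$ for integer polynomials, which lets one value of $P$ share separate information with many other values.

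Let $k_0$ be a sufficiently large absolute constant, and let $k\ge k_0$ and $b\ge\log k$ be integers. A *$(k,b)$-formula* is a 3-CNF formula whose variables are divided into $k$ blocks, with a list of *admissible* assignments for each block. Each block has at most $kb/20$ variables, and these have at most $kb/20$ occurrences altogether. The formula is *satisfiable* if it has a satisfying assignment that is admissible on every block.

### 5.1 From formulas to power sums

Let $T=2^b(2k)^{40}+k$. For integers $|r|<k$, let $q_r$ be the largest divisor of $T+r$ that is coprime to $(2k)!$. The numbers $T+r$ differ by less than $2k$, so the $q_r$ are pairwise coprime. The next proof uses a classical deletion argument of Erdős (see [10]).

**Lemma 8** *We have $q_r\ge2^b$ for all but at most $k/10$ values of $r$.*

**Proof.** For each prime $l\le2k$, delete one index $r_l$ for which $T+r_l$ is divisible by the highest power of $l$. Since $k\ge k_0$, at most $k/20$ indices are deleted.

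For any other $r$, a power of $l$ that divides $T+r$ also divides $r-r_l$. Moreover $\prod_{r\ne r_l}|r-r_l|$ divides $(2k)!$. Hence the product of $(T+r)/q_r$ over the remaining indices divides $(2k)!\le(2k)^{2k}$. At most $k/20$ of these factors exceed $(2k)^{40}$, and for the others $q_r\ge2^b$. $\square$

**Lemma 9** *Given a $(k,b)$-formula, one can compute in time $2^{O(kb)}$ an integer $H$ with $2^b\le H\le2^{O(b)}$, distinct positive integers $x_1,\dots,x_{3k}\le H$, and sets $E_1,\dots,E_{3k}$ of integers in $[-H^k,H^k]$ with the following properties.*

*(a) If the formula is satisfiable, there are $e_i\in E_i$ with $\sum_ie_ix_i^j=0$ for $0\le j<2k$.*

*(b) If there are $e_i\in E_i$ with $\sum_ie_ix_i^j=0$ for $0\le j<k$, the formula is satisfiable.*

**Proof.** *Placing the clauses.* Consider a $k\times k$ table whose rows correspond to the blocks. Call cell $(i,j)$ *usable* if $q_{j-i}\ge2^b$, and give each usable cell $b$ positions. We assign each clause to a column. Each of its literals then occupies a new position in that column, in the row of its variable.

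This can be done greedily. A row has at most $k/10$ unusable cells, by Lemma 8. It also has at most $k/10$ cells with fewer than three free positions, since each such cell holds at least $b/2$ literals. So the rows of a clause exclude at most $6k/10$ columns.

We say that an integer $y$ *shows* in a usable cell $(i,j)$ the lowest $b$ binary digits of its remainder modulo $q_{j-i}$, one digit per position. The digit in an occupied position is read as a value for the variable of the literal placed there.

*The lists.* The nodes $x_1,\dots,x_{3k}$ are $1,\dots,2k$ and $T+1,\dots,T+k$. Each node gets a list of integers from $[0,Y]$, where $Y=(T+k)^{4k}$.

- For $1\le i\le k$, the list of node $i$ contains $y$ if some admissible assignment of block $i$ agrees with all the values that $y$ shows in row $i$.
- For $1\le j\le k$, the list of node $T+j$ contains $y$ if the values that $y$ shows in column $j$ make a literal true in every clause of that column.
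- The lists of nodes $k+1,\dots,2k$ contain all integers in $[0,Y]$.

A polynomial *fits* if its value at every node belongs to the list of that node.

*A satisfying assignment gives a fitting polynomial of degree less than $k$.* Write the assignment into the occupied positions and put zeros elsewhere. Each usable cell then holds a number $y_{ij}<2^b$.

Fix $r$ with $q_r\ge2^b$. The integers $1,\dots,k-1$ are units modulo $q_r$. So Lagrange interpolation gives a polynomial modulo $q_r$, of degree less than $k$, with value $y_{i,i+r}$ at $i$ whenever $1\le i,i+r\le k$. By the Chinese remainder theorem, these polynomials are the reductions of a single $P\in\mathbb Z[X]$ of degree less than $k$ with coefficients in $[0,(T+k)^{2k}]$.

The values of $P$ at the nodes lie in $[0,Y]$. Since $q_{j-i}$ divides $(T+j)-i$, every usable cell satisfies
$$P(T+j)\equiv P(i)\equiv y_{ij}\pmod{q_{j-i}}.$$
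Hence $P$ fits.

*A fitting real polynomial of degree less than $2k$ gives a satisfying assignment.* Such a polynomial $P$ takes integer values at $1,\dots,2k$, so Newton's interpolation formula shows that $(2k)!\,P\in\mathbb Z[X]$. Hence $q_{j-i}$ divides $(2k)!\,\big(P(T+j)-P(i)\big)$. Both values of $P$ are integers and $q_{j-i}$ is coprime to $(2k)!$, so $P(T+j)$ and $P(i)$ show the same digits in cell $(i,j)$. The admissible assignments supplied by the rows therefore satisfy the clauses of every column.

*Passing to power sums.* Let $\alpha_i=1/\prod_{l\ne i}(x_i-x_l)$. For $0\le h\le3k$, the numbers $y_1,\dots,y_{3k}$ are the values at the nodes of a polynomial of degree less than $3k-h$ if and only if
$$\sum_i\alpha_iy_ix_i^j=0\qquad\text{for }0\le j<h.\tag{12}$$
Indeed, $\sum_i\alpha_iQ(x_i)$ is the coefficient of $X^{3k-1}$ in any polynomial $Q$ of degree less than $3k$. This gives one implication, and the other follows because both conditions define spaces of dimension $3k-h$.

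Each $1/\alpha_i$ divides $D=(2k)!\prod_{-2k<r<k}(T+r)$, and $D\le(T+k)^{5k}$. Let $E_i$ consist of the integers $D\alpha_iy$ with $y$ in the list of $x_i$, and let $H=(T+k)^9$. Then (a) and (b) follow from (12) with $h=2k$ and $h=k$. All lists can be built by enumeration in time $2^{O(kb)}$. $\square$

### 5.2 From power sums to customers

**Lemma 10** *Given a $(k,b)$-formula, one can compute in time $2^{O(kb)}$ a single item instance of $(P)$ and an accuracy $\varepsilon$ with $\log(1/\varepsilon)=\Theta(kb)$, such that all probabilities are at most $1/\log(1/\varepsilon)$. From any set of value at least $(1-\varepsilon)V^*$ one can decide in time $2^{O(kb)}$ whether the formula is satisfiable.*

**Proof.** Take the data of Lemma 9 and let $K=3k$. Note that $H\ge K$, so $H$ exceeds any required absolute constant. Put
$$\delta=H^{-4},\quad\eta=H^{-16k},\quad\zeta=H^{-15k},\quad\bar p=2H\delta,\quad\sigma=2\zeta\bar p^{\,2k}=2^{2k+1}H^{-21k},\quad\varepsilon=\sigma^2 .$$
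Form the calibrated instance with targets $a_i=\delta x_i$ and one candidate of probability $\delta(x_i+\eta e)$ for each $i$ and each $e\in E_i$. The candidates with a given $i$ form *group* $i$. We have $\lambda\le2H^{-2}\le\frac1{100}$, and all probabilities are at most $\bar p\le1/\log(1/\varepsilon)$.

To obtain rational data, round each value to a nonnegative rational with error at most $\varepsilon\hat V/10$. This takes time polynomial in $kb$ per customer, using the series
$$\kappa(1/p)=\sum_{j\ge0}\frac{p^j}{j+1}\Big/\sum_{j\ge0}p^j\!\int t^jF\,dt .$$
By (2), rounding changes the revenue of every set by at most $\varepsilon\hat V/10$. Below, $V_A$ denotes the revenue before rounding.

Given a $(1-\varepsilon)$-approximate set, we answer "satisfiable" exactly when it has one candidate in each group and their labels $e_i$ satisfy the equations of Lemma 9(b). A positive answer is then always correct. It remains to show that a satisfiable formula produces a positive answer.

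Since $|\eta e|\le\zeta$, the binomial theorem gives, for $j\ge1$,
$$\big|(x_i+\eta e)^j-x_i^j\big|\le\zeta(2H)^j,\qquad\big|(x_i+\eta e)^j-x_i^j-j\eta e\,x_i^{j-1}\big|\le\zeta^2(2H)^j.\tag{13}$$
Consider the set formed by all anchors and the candidates given by Lemma 9(a). By (13) it has $|M_j|\le K\zeta^2\bar p^{\,j}$ for $j\le2k$, and $|M_j|\le K\zeta\bar p^{\,j}$ for $j>2k$. Hence
$$\sum_j|M_j|\le2K\bar p\,(\zeta^2+\zeta\bar p^{\,2k})\le\sigma .$$
By Proposition 7(a), its revenue is at least $(1-\varepsilon)\hat V$.

It follows that any $(1-\varepsilon)$-approximate set $A$ for the rounded instance has $V_A\ge(1-3\varepsilon)\hat V$. Apply Proposition 7(b) with $3\varepsilon$ in place of $\varepsilon$ and with $d=8k$. Since $\bar p^{\,8k}\le\sigma$, the discrepancies of $A$ satisfy
$$|M_j|\le3\gamma^{8k}\sigma=2^{O(k)}H^{-21k}\qquad(1\le j\le8k).\tag{14}$$

Let $n_i$ be the number of candidates of $A$ in group $i$. There are at most $3KH^k$ candidates in all. For $1\le j\le3k$, (13) and (14) give
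$$\Big|\sum_i(n_i-1)x_i^j\Big|\le\delta^{-3k}|M_j|+3KH^k\zeta(2H)^{3k}\le2^{O(k)}H^{-9k}<1 .$$
These $3k$ integers are therefore zero. The nodes are distinct and positive, so this Vandermonde system forces $n_i=1$ for all $i$.

Let $e_i$ be the label of the candidate of $A$ in group $i$. For $1\le j\le k$, (13) and (14) give
$$\Big|\sum_ie_ix_i^{j-1}\Big|\le\frac{\delta^{-k}|M_j|+K\zeta^2(2H)^k}{\eta}\le2^{O(k)}H^{-k}<1 .$$
These integers are also zero, so the answer is positive. $\square$

### 5.3 Proof of the lower bounds

**Theorem 11** *Consider problem $(P)$ with a single item.*

*(a) Unless FPT = W[1], it has no FPTAS.*

*(b) Under ETH, it has no approximation scheme with running time $(|I|/\varepsilon)^{o(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$.*

*Both statements hold even for inputs in which all probabilities are at most $1/\log(1/\varepsilon)$.*

**Proof.** (a) Suppose we seek a clique of size $h\ge3$ in a graph with $N$ vertices. Create one block for each pair of places in the clique. The block has $2\lceil\log N\rceil$ variables, and its admissible assignments are the codes of ordered pairs of adjacent vertices.

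Each place is represented in $h-1$ blocks. Join these copies along a path by bitwise equalities, using two clauses per equality. The resulting formula is satisfiable exactly when the clique exists, and each block has at most $8\lceil\log N\rceil$ occurrences. After adding empty blocks if necessary, it is a $(k,b)$-formula with
$$k=\max\Big\{k_0,\binom h2\Big\},\qquad b=\big\lceil160\lceil\log N\rceil/k\big\rceil+\lceil\log k\rceil .$$
By Lemma 10, an FPTAS would decide it in time $2^{O(kb)}=k^{O(k)}N^{O(1)}$.

(b) Take a 3-CNF formula with $N$ literal occurrences and at most three occurrences per variable. Let $k\ge k_0$ be the least integer with $k^2\lceil\log k\rceil\ge100N$, and let $b=\lceil\log k\rceil$. Divide the variables evenly into $k$ blocks and declare all assignments admissible. Each block has at most $3\lceil N/k\rceil\le kb/20$ occurrences, so this is a $(k,b)$-formula.

Lemma 10 gives an instance with $|I|/\varepsilon=2^{O(k\log k)}$ and $\log(1/\varepsilon)/\log\log(1/\varepsilon)=\Theta(k)$. A scheme as in the statement would decide the formula in time $2^{o(k^2\log k)}=2^{o(N)}$. $\square$

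**Corollary 12** *Statements (a) and (b) of Theorem 11 also hold for the following problems:*

*(i) choosing revenue-maximizing nonadaptive personalized prices for one item, when the buyers have independent two-point valuations and arrive in uniformly random order;*

*(ii) unconstrained assortment optimization under the click-based MNL model, even with equal preference weights.*

**Proof.** (i) Let buyer $i$ have valuation $v_i$ with probability $p_i$, and zero otherwise. A price in $(0,v_i)$ can be raised to $v_i$, and a zero price can be withdrawn, without lowering the revenue. What remains is problem $(P)$.

(ii) In this model each offered product $i$ has price $v_i$ and is clicked independently with probability $p_i$. Suppose all products have weight $W$ and the outside option has weight $1$. A clicked set $Z$ then yields revenue $W\sum_{i\in Z}v_i/(1+W|Z|)$. So the expected revenue of an assortment $A$ lies between $\frac W{1+W}V_A$ and $V_A$. With $W=2/\varepsilon$, a $(1-\varepsilon/2)$-approximate assortment is a $(1-\varepsilon)$-approximate solution of $(P)$. $\square$

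## 6 Final remarks

Theorem 4 explains why Theorem 11 uses assumptions stronger than P $\ne$ NP. An accuracy of $|I|^{-O(1)}$ can be reached in time $|I|^{O(\log|I|)}$. Reaching it is therefore not NP-hard unless all of NP has quasi-polynomial time algorithms.

Two questions remain open. The first is the factor $\log\log(1/\varepsilon)$ between the exponents for unrestricted probabilities. Our proof of (7) needs the targets to have a small sum, so it does not allow many targets of constant size. The second is whether the lower bounds hold for each fixed $m\ge2$. We have proved them for $m=1$, and by Lemma 1 they fail once $m\ge\varepsilon^{-2}$.
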